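# Convergence and Divergence Probabilities of a Constrained Anti-Hebbian Learning Algorithm at Small Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Choy and Siu gave sufficient conditions for the convergence and for the divergence of the differential equation associated with the anti-Hebbian rule of Gao, Ahmad, and Swamy. We determine the limiting probabilities of convergence and divergence of the learning rule itself. The data are bounded, independent, and identically distributed, and the total least-squares solution exists and is unique. The learning rates become small and decay slowly, and the initial state satisfies a regularity condition, which holds almost everywhere when the data have a bounded density. We prove that the probability of convergence tends to a product with one factor for each pole of the continued solution of the differential equation. Every factor is less than one, and it is positive exactly when an explicit quadratic form in the data takes both signs. With the complementary limiting probability, the weights grow doubly exponentially. In particular, the rule can converge with a probability that does not vanish with the learning rate even though its differential equation escapes to infinity in finite time.

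**Index Terms**—Anti-Hebbian learning, finite escape time, Riccati equation, stochastic approximation, total least squares.

## I. INTRODUCTION

In total least-squares (TLS) fitting, one seeks a linear relation between an input $x\in\mathbb R^n$ and an output $d\in\mathbb R$ when both are noisy. Let $\xi=[x^\top,d]^\top$ and $R=\mathbb E\,\xi\xi^\top$, and let $e$ be the last coordinate vector. Denote orthonormal eigenvectors of $R$ by $\nu_i$, its eigenvalues by $\lambda_i$, and put $c_i=e^\top\nu_i$. We assume throughout that
$$\lambda_1\ge\dots\ge\lambda_n>\lambda_{n+1}\ge0,\qquad c_{n+1}\ne0 .$$
The TLS solution is then represented by $\Psi^*=-\nu_{n+1}/c_{n+1}$.

Xu, Oja, and Suen [1] computed $\nu_{n+1}$ on line by anti-Hebbian learning. Gao, Ahmad, and Swamy [2] proposed the division-free rule
$$\Psi(t+1)=\Psi(t)-\mu(t)\eta(t)\big[\xi(t)+d(t)\Psi(t)\big],\qquad \eta(t)=\xi(t)^\top\Psi(t).\tag{1}$$
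It preserves the constraint $e^\top\Psi=-1$, which we impose on all initial states. The associated differential equation is
$$\frac{d\hat\Psi}{d\tau}=-R\hat\Psi-(e^\top R\hat\Psi)\hat\Psi,\qquad \hat\Psi(0)=\Psi(0).\tag{2}$$
Put $\alpha_i=-c_i\nu_i^\top\Psi(0)$, so that $\sum_i\alpha_i=1$. Choy and Siu proved the following result [3, Theorem 2].

**Theorem 1:** If $\alpha_1,\dots,\alpha_n\ge0$ and $\alpha_{n+1}>0$, the solution of (2) keeps these sign conditions and converges to $\Psi^*$. If $\alpha_{n+1}<0$, it diverges. □

Two questions remain. The first is the behavior of (2) for the other sign patterns, which the classical theory of Riccati equations settles. The second is the behavior of the algorithm (1) when (2) diverges. The usual comparison between the two is valid on bounded sets, so it gives no information beyond the escape time.

This paper answers the second question for bounded i.i.d. data and regular initial states, in the limit of small learning rates. Section II describes the mechanism by which (1) can survive an escape of (2). Section III reviews earlier work and proves the formula for the limiting probability of convergence. Section IV verifies regularity for almost every initial state in two classes of data and gives examples. Section V discusses the scope of the result.

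## II. THE LEARNING RULE NEAR INFINITY

Take $n=1$ and $\Psi=[\psi,-1]^\top$. One step of (1) sends $\psi$ to $\psi-\mu(\psi x-d)(x+d\psi)$. When $|\psi|$ is of order $1/\mu$, the leading part of this expression is $\psi(1-\mu xd\psi)$. Suppose that $\mathbb E[xd]>0$ and that $\psi$ is moving toward $-\infty$. In the noise-free example of [3, Section II], $xd$ is never negative, and the motion continues. With noise, a single sample with $xd<0$ can reverse the sign of $\psi$. The mean drift then points back toward the solution.

To describe this in any dimension, set
$$\rho(t)=\frac1{1-\mu(t)\eta(t)d(t)},\qquad \gamma(t)=\prod_{s<t}\rho(s),\qquad \Phi(t)=\gamma(t)\Psi(t).$$
Thus $\gamma=-e^\top\Phi$ and $\Psi=\Phi/\gamma$. Also set
$$w(t)=\frac{\gamma(t)}{\mu(t)},\qquad Z(t)=d(t)\,\xi(t)^\top\Phi(t).$$
Since $\mu\eta d=Z/w$, substitution in (1) gives the exact recursions
$$\Phi(t+1)=\Phi(t)-\mu(t)\rho(t)\,\xi(t)\xi(t)^\top\Phi(t),\qquad \rho(t)=\frac{w(t)}{w(t)-Z(t)},\tag{3}$$
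$$w(t+1)=\frac{\mu(t)}{\mu(t+1)}F\big(w(t),Z(t)\big),\qquad F(w,y)=\frac{w^2}{w-y}=w+y+\frac{y^2}{w-y}.\tag{4}$$
These variables cease to be defined if $w(t)=Z(t)$, although (1) continues. Any event stated in terms of them is understood to include their being defined.

Equation (3) suggests comparing $\Phi$ and $\gamma$ with
$$\hat\Phi(\tau)=\exp(-R\tau)\Psi(0),\qquad g(\tau)=-e^\top\hat\Phi(\tau)=\sum_{i=1}^{n+1}\alpha_i\exp(-\lambda_i\tau).\tag{5}$$
Near a zero of $g$, the vector $\Phi$ moves slowly while $w$ takes steps of order one. This leads to the scalar Markov chain
$$W_{s+1}=F(W_s,Y_s),\qquad W_0=w\ne0,\tag{6}$$
where the $Y_s$ are independent copies of a random variable $Y$. The chain is killed if $W_s=Y_s$. Define
$$h(w)=\mathbb P_w(\text{never killed},\ W_s\to+\infty),\qquad q(w)=\mathbb P_w(\text{never killed},\ W_s\to0).$$
The first event will correspond to the recovery of the learning rule, and the second to its divergence. When the limit exists, we call
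$$\theta(Y)=\lim_{w\to-\infty}h(w)\tag{7}$$
the *transmission probability* of $Y$.

## III. CONVERGENCE AND DIVERGENCE OF THE LEARNING RULE

### A. Review of Previous Approaches

*1) The Differential Equation:* Equation (2) is a Riccati equation. Such an equation is the projection of a linear one, and it escapes exactly when the denominator of the projection becomes singular [4], [5], [6, Section 2.1]. Here $g'=e^\top R\hat\Phi$, and differentiation shows that
$$\hat\Psi(\tau)=\hat\Phi(\tau)/g(\tau)\tag{8}$$
solves (2). An equivalent closed form appears in the proof in [3].

By Rolle's theorem, $g$ has at most $n$ positive zeros $\tau_1<\dots<\tau_k$. Since $\hat\Phi$ never vanishes, they are poles of (8). We use (8) to define $\hat\Psi$ beyond them; see [7] for such continuations through infinity. If $\alpha_{n+1}\ne0$, the continued solution tends to $\Psi^*$. If $\alpha_{n+1}=0$, it stays orthogonal to $\Psi^*$. The exact domain of attraction of (2) is therefore the convex set
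$$\mathcal D=\{\Psi(0):\ \alpha_{n+1}>0,\ g(\tau)>0\text{ for all }\tau\ge0\}.\tag{9}$$
This criterion contains both conditions of Theorem 1. We regard it as classical.

*2) The Stochastic Rule:* Stochastic approximation theory bounds the probability of converging to an attractor once its domain of attraction has been reached [8], [9]. We use that argument in the last part of our proof. It does not determine the limiting probability of reaching $\mathcal D$ from outside. Convergence domains and modes of divergence of related TLS neurons are studied in [10]. Doubly exponential growth is a known feature of explicit schemes with superlinear coefficients [11].

*3) The Scalar Chain:* In the variable $z=-1/W$, the chain (6) becomes
$$z_{s+1}=z_s+Y_sz_s^2.\tag{10}$$
Thus $q$ is an escape probability for random polynomial iteration, a notion studied in [12]. The existence of (7) is a statement of renewal type; compare [13] for asymptotically homogeneous chains. Our proof borrows from renewal theory the device of translating a function toward an extremal value [14, Ch. XI].

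### B. The Proposed Theorem

Let the $\xi(t)$ be i.i.d. and bounded. Rescaling $\xi$ and $\mu$, we may assume that $|\xi|\le1$. At each pole put
$$u_j=\hat\Phi(\tau_j),\qquad Y^{(j)}=\operatorname{sgn}\big(g'(\tau_j)\big)\,d\,\xi^\top u_j .$$
Then $u_j\neq0$, $e^\top u_j=0$, and $\mathbb EY^{(j)}=|g'(\tau_j)|$. Write $\log^-v=\max(0,-\log v)$.

We call $\Psi(0)$ *regular* if $\alpha_{n+1}\ne0$ and the following hold at every pole:

- (R1) $g'(\tau_j)\ne0$.
- (R2) $Y^{(j)}$ is nonarithmetic, that is, it is not supported on $a\mathbb Z$ for any $a>0$.
- (R3) $\mathbb E\log^-|d\,\xi^\top u|$ is bounded for $u$ in a neighborhood of $u_j$ in $\mathbb R^{n+1}$.

Every state in $\mathcal D$ is regular, since it has no poles.

Learning rates are deterministic, positive, and nonincreasing, with $\sum_t\mu(t)=\infty$. Put
$$T(t)=\sum_{s<t}\mu(s),\qquad N(\sigma)=\min\{t:T(t)\ge\sigma\},$$
$$\varepsilon(\mu)=\mu(0)+\sup_t\Big(\frac{\mu(t)}{\mu(t+1)}-1\Big).$$
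The divergence events are
$$\mathrm{Div}=\Big\{\lim_{t\to\infty}t^{-1}\log\log|\Psi(t)|=\log2\Big\},$$
$$\mathrm{Div}(\sigma)=\mathrm{Div}\cap\{|\Psi(t)|\ge1/\mu(0)\text{ for all }t\ge N(\sigma)\}.$$

**Theorem 2:** Under these assumptions, fix a regular initial state, and consider any sequence of learning rate schedules with $\varepsilon(\mu)\to0$.

1) Each $\theta_j=\theta(Y^{(j)})$ exists and satisfies $\theta_j<1$. Moreover, $\theta_j>0$ if and only if $\mathbb P(Y^{(j)}<0)>0$.

2) For every $\sigma>0$ with $g(\sigma)\ne0$ and every $\zeta>0$,
$$\mathbb P\big(|\Psi(N(\sigma))-\hat\Psi(\sigma)|\le\zeta\big)\to\prod_{\tau_j<\sigma}\theta_j,\qquad \mathbb P\big(\mathrm{Div}(\sigma)\big)\to1-\prod_{\tau_j<\sigma}\theta_j .$$

3) If also $\sum_t\mu(t)^p\to0$ for some fixed $p\ge2$, then
$$\mathbb P\Big(\lim_{t\to\infty}\Psi(t)=\Psi^*\Big)\to\Theta:=\prod_{j=1}^k\theta_j,\qquad \mathbb P(\mathrm{Div})\to1-\Theta.\tag{11}$$

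In particular, $\Theta=1$ exactly when $\Psi(0)\in\mathcal D$, and $\Theta=0$ exactly when some $Y^{(j)}$ is almost surely positive. □

Part 2) covers constant learning rates. Part 3) covers $\mu(t)=a(t+t_*)^{-\beta}$ as $t_*\to\infty$, for any $a>0$ and $0<\beta\le1$.

The proof uses four lemmas. The first applies to both (4) and (6).

**Lemma 1:** Let $w_{s+1}=r_sF(w_s,Z_s)$, where $w_0$ and $r_s\in[1,2]$ are deterministic and $Z_s$ is $\mathcal F_{s+1}$-measurable. Let $S\le\infty$ be a stopping time of the filtration $(\mathcal F_s)$.

a) Suppose that $|Z_s|\le b$ and $\mathbb E[Z_s\mid\mathcal F_s]\ge m/2$ on $\{s<S\}$, where $0<m\le b$. Put $a=m/(2b^2)$. If $w_0\ge K'>K\ge2b$, then
$$\mathbb P(w_s<K\text{ for some finite }s\le S)\le\exp(-a(K'-K)).$$

b) Suppose that $\mathbb E[\log^-|Z_s|\mid\mathcal F_s]\le A$ on $\{s<S\}$ and that $0<|w_0|\le\kappa\le2^{-12}$. Put $\kappa_s=\kappa^{(4/3)^s}$. With probability at least $1-8A/\log(1/\kappa)$, we have for all $s<S$
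$$|w_s|\le\kappa_s,\qquad |w_s-Z_s|\ge|Z_s|/2\ge\kappa_s^{1/2}/2.\tag{12}$$

*Proof:* a) Let $v_s=(r_0\cdots r_{s-1})^{-1}\le1$. While $s<S$ and $w_s\ge K$, the last expression in (4) gives $v_{s+1}w_{s+1}\ge v_sw_s+v_sZ_s$. Since $\exp(-u)\le1-u+u^2$ for $|u|\le1$,
$$\mathbb E[\exp(-av_sZ_s)\mid\mathcal F_s]\le1-av_sm/2+a^2v_s^2b^2\le1 .$$
Hence $\exp(-av_sw_s)$, stopped at $S$ or when first $w_s<K$, is a supermartingale. It starts at or below $\exp(-aK')$ and exceeds $\exp(-aK)$ when $w_s<K$. The maximal inequality proves a).

b) By Markov's inequality, the probability that $|Z_s|\ge\kappa_s^{1/2}$ first fails at a given $s<S$ is at most $2A(3/4)^s/\log(1/\kappa)$. These bounds sum to $8A/\log(1/\kappa)$. If there is no failure, (12) follows by induction, because $|w_{s+1}|\le4\kappa_s^{3/2}\le\kappa_s^{4/3}$. □

**Lemma 2:** Suppose that $|Y|\le b$, $m=\mathbb EY>0$, $\mathbb E\log^-|Y|<\infty$, and $Y$ is nonarithmetic. Then $\theta=\theta(Y)$ exists, and $q(w)\to1-\theta$ as $w\to-\infty$. Moreover, $\theta<1$, and $\theta>0$ if and only if $\mathbb P(Y<0)>0$.

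*Proof:* The logarithmic moment excludes an atom at zero. If $Y>0$ almost surely and $w<0$, then (10) gives $z_s\ge z_0+z_0^2\sum_{i<s}Y_i\to\infty$. Thus $h(w)=0$ and $q(w)=1$, as required.

Assume from now on that $Y$ takes both signs. Then finite sums of elements of $\operatorname{supp}Y$ are dense in $\mathbb R$. Indeed, by Dirichlet's approximation theorem, a closed additive semigroup containing numbers of both signs is a group. This group is not discrete, since $Y$ is nonarithmetic.

*Step 1: Basic properties.* Lemma 1a) and the strong law of large numbers give $h(w)\to1$ as $w\to+\infty$. Lemma 1b) gives $q(w)\to1$ as $w\to0$.

For fixed $Y_0,\dots,Y_{s-1}$, the value $W_s$ is continuous in the starting point wherever it is defined. Therefore
$$\liminf_{w'\to w}h(w')\ge\mathbb P_w(W_s>K)\inf_{v>K}h(v).$$
Letting $s\to\infty$ and then $K\to\infty$ shows that $h$ is lower semicontinuous. The same argument, with $|W_s|<\kappa$, applies to $q$.

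Put $I_K=[-K,-K+b]$, and let $K\ge\max(2b+1,4b^2/m)$. For $w\le-K$,
$$w+Y-m/2\le F(w,Y)\le w+b .$$
A chain started below $-K$ thus enters $I_K$ almost surely without being killed. Hence
$$h(w)\ge\min_{I_K}h,\qquad q(w)\ge\min_{I_K}q\qquad(w<-K).\tag{13}$$

Choose $\beta>0$ such that both $Y\ge\beta$ and $Y\le-\beta$ have positive probability. Suppose that $0<|w|\le K$. By (10), each sample in a run having the sign of $z_0$ and modulus at least $\beta$ increases $|z|$ by at least $\beta/K^2$. A run of bounded length therefore leads to the neighborhood of $w=0$ where $q\ge1/2$. It follows that
$$\inf_{0<|w|\le K}q(w)>0.\tag{14}$$

These facts show that $h+q$ is bounded away from zero on $\mathbb R\setminus\{0\}$. By Lévy's zero–one law, a chain that is never killed tends almost surely to $+\infty$ or to $0$. For a fixed sample sequence, only countably many starting points are killed, because each $F(\cdot,y)$ is at most two-to-one. Fubini's theorem now gives
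$$h+q=1\quad\text{Lebesgue almost everywhere}.\tag{15}$$

*Step 2: Existence of the limit.* Let $f$ be $h$ or $q$. For $L\ge1$ and $w<0$, define
$$f_L(w)=\inf_{v<0}\{f(v)+L|v-w|\}.$$
This function is $L$-Lipschitz and takes values in $[0,1]$. By lower semicontinuity, $f_L\uparrow f$ as $L\to\infty$.

On $(-\infty,-2b]$ we have $f(v)=\mathbb Ef(F(v,Y))$ and $F(v,Y)<0$. There we also have
$$0\le\partial_vF(v,Y)=1-Y^2/(v-Y)^2\le1.\tag{16}$$
If $w\le-2b-1$, only points $v\le-2b$ matter in the infimum. For these points,
$$f(v)+L|v-w|\ge\mathbb E\big[f(F(v,Y))+L|F(v,Y)-F(w,Y)|\big].$$
Consequently,
$$f_L(w)\ge\mathbb Ef_L(F(w,Y))\qquad(w\le-2b-1).\tag{17}$$

Let $\ell=\liminf_{w\to-\infty}f_L(w)$, and choose $w_i\to-\infty$ with $f_L(w_i)\to\ell$. Along a subsequence, $f_L(w_i+\cdot)$ converges locally uniformly to a continuous function $\varphi$. We have $\varphi\ge\ell=\varphi(0)$, and (17) gives $\varphi(v)\ge\mathbb E\varphi(v+Y)$. The closed set $\{\varphi=\ell\}$ is thus stable under adding elements of $\operatorname{supp}Y$. By density, $\varphi\equiv\ell$.

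Integrate (17) over $[w_i,-K]$ and change variables. By (16) and $f_L\ge0$,
$$\int_{w_i}^{-K}f_L\ge\mathbb E\int_{F(w_i,Y)}^{F(-K,Y)}f_L .$$
In terms of oriented integrals, this says that
$$\mathbb E\int_{w_i}^{F(w_i,Y)}f_L\ge\mathbb E\int_{-K}^{F(-K,Y)}f_L .$$
The left side tends to $m\ell$. Using $f\ge f_L$ and then letting $L\to\infty$, we obtain
$$m\liminf_{w\to-\infty}f(w)\ge\mathbb E\int_{-K}^{F(-K,Y)}f .$$
Add these inequalities for $h$ and $q$. By (15),
$$m\,(\liminf h+\liminf q)\ge\mathbb E[F(-K,Y)+K]=m-\mathbb E\frac{Y^2}{K+Y}.$$
Let $K\to\infty$. Since $h+q\le1$, both limits exist and their sum is one. Equations (13) and (14) give $\theta<1$.

*Step 3: Positivity.* The set $O=\{h>0\}$ is open. If $F(w,y)\in O$ for some $y\in\operatorname{supp}Y$ with $y\ne w$, then $w\in O$.

Choose $y_-<0<y_+$ in the support. Since $F(w,y_-)\to+\infty$ as $w\downarrow y_-$, the set $O$ contains a compact interval $J\subset(y_-,0)$ of length $|J|>0$. The map $F(\cdot,y_+)$ is an increasing bijection of $(-\infty,0)$. It has derivative less than one and moves every point to the right. The successive preimages $J_i$ of $J$ under this bijection therefore lie in $O$, have length at least $|J|$, and tend to $-\infty$. Let $-K_i$ be the midpoint of $J_i$.

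Suppose that $\theta=0$. By (13), for large $i$ there is $w_i\in I_{K_i}$ with $h(w_i)=0$. Along a subsequence, $w_i+K_i$ tends to some $v$. Choose $y_1,\dots,y_r\in\operatorname{supp}Y$ with $|v+y_1+\dots+y_r|<|J|/4$. Applying $F(\cdot,y_1),\dots,F(\cdot,y_r)$ in turn sends $w_i$ to $w_i+y_1+\dots+y_r+o(1)$, which lies in $J_i$ for large $i$. Hence $w_i\in O$, a contradiction. □

We return to the learning rule. Put $b=|\Psi(0)|+1$ and $\mu_0=\mu(0)$, and assume $\varepsilon(\mu)\le1/2$. We shall restart (3) at various times, keeping $\hat\Phi$ and $g$ fixed as in (5). Write $\Delta(t)=|\Phi(t)-\hat\Phi(T(t))|$.

**Lemma 3:** Fix $\sigma>0$. There are constants $K_0\ge2b$ and $C$, independent of the learning rates, with the following property. Start (3) at a time $t_0\le N(\sigma)$ from a deterministic state with $|\Phi(t_0)|\le b$ and $\gamma(t_0)\neq0$. Let
$$S=\min\{t\ge t_0:|w(t)|<K_0\}\wedge N(\sigma).$$
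Then, with probability at least $1-C\mu_0^{1/2}$,
$$\Delta^*:=\max_{t_0\le t\le S}\Delta(t)\le C\big(\Delta(t_0)+\mu_0^{1/4}\big).\tag{18}$$

*Proof:* In this proof $C$ does not depend on $K_0$. For $t_0\le t<S$, induction gives
$$|Z(t)|\le|\Phi(t)|\le b,\qquad 0<\rho(t)\le2,\qquad|\rho(t)-1|\le2b/|w(t)|,\tag{19}$$
because $I-\mu\rho\xi\xi^\top$ then has norm at most one.

Write the increment in (3) as
$$-\mu R\Phi-\mu(\xi\xi^\top-R)\Phi-\mu(\rho-1)\xi\xi^\top\Phi .$$
The middle terms are martingale differences. Let $M$ be the largest norm of their partial sums up to $S$. Since $\sum_{t<N(\sigma)}\mu(t)^2\le(\sigma+1)\mu_0$, Doob's inequality gives $\mathbb P(M>\mu_0^{1/4})\le C\mu_0^{1/2}$. The corresponding increment of $\hat\Phi$ is $-\mu R\hat\Phi+O(\mu^2)$. Gronwall's inequality therefore yields
$$\Delta^*\le C\Big(\Delta(t_0)+M+\mu_0+\sum_{t_0\le t<S}\mu(t)|\rho(t)-1|\Big).\tag{20}$$

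By (19), the indices with $|\gamma(t)|\ge\sqrt{\mu_0}$ contribute at most $C\sqrt{\mu_0}$ to the sum. At the other indices, $|g(T(t))|\le\sqrt{\mu_0}+\Delta^*$. The zeros of $g$ are simple, so the sum of $\mu(t)$ over these indices is at most $C(\sqrt{\mu_0}+\Delta^*)$. At each of them, $|\rho-1|\le2b/K_0$.

The sum in (20) is thus at most $C\sqrt{\mu_0}+C\Delta^*/K_0$. For large $K_0$, the last term can be absorbed into the left side of (20). □

We shall use the following observation repeatedly. Suppose that a probability has lower limit at least $\pi$ along every sequence of rates with $\varepsilon(\mu)\to0$ and every sequence of deterministic starting data with prescribed limits. Then, for each $\beta>0$, it is at least $\pi-\beta$ whenever $\varepsilon(\mu)$ is small enough and the data are close enough to those limits. Otherwise one could select a violating sequence. The same holds when $w$ is restricted to a fixed set. By the strong Markov property, such bounds can therefore be applied at stopping times.

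**Lemma 4:** Let $0\le\sigma'<\tau_j<\sigma$, where $\tau_j$ is the only pole in $[\sigma',\sigma]$. Let $\varepsilon(\mu)\to0$, and start (3) at time $N(\sigma')$ from deterministic states tending to $\hat\Phi(\sigma')$. For $\zeta>0$, put $G=\{|\Phi(N(\sigma))-\hat\Phi(\sigma)|\le\zeta\}$. Then
$$\liminf\mathbb P(G)\ge\theta_j,\qquad\liminf\mathbb P(\mathrm{Div}(\sigma))\ge1-\theta_j .$$

*Proof:* Changing the signs of $\Phi$ and $\hat\Phi$ preserves (3), (4), and $\Psi$. We may thus assume that $m=g'(\tau_j)>0$. Call a sequence of starting data $(t_0,\Phi(t_0))$ *at the pole* if $T(t_0)\to\tau_j$ and $\Phi(t_0)\to u_j$.

*Step 1: Arrival.* Fix $K\ge K_0$, and let $S_K=\min\{t\ge N(\sigma'):|w(t)|<K\}\wedge N(\sigma)$. By (19), $\gamma$ remains negative up to and including $S_K$. By Lemma 3, $\Delta=o(1)$ on this interval with probability tending to one.

Since $g(\sigma)>0$, this forces $S_K<N(\sigma)$. Then $|\gamma(S_K)|<K\mu_0$, so $T(S_K)\to\tau_j$ and $\Phi(S_K)\to u_j$ in probability. The initial value of $w$ tends to $-\infty$, so $S_K>N(\sigma')$ and $w(S_K-1)\le-K$. Equation (4) now gives $w(S_K)\in I_K=[-K,-K+b]$.

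*Step 2: Departure.* We claim that, for data at the pole with $w(t_0)\ge K'>K_0$,
$$\liminf\mathbb P(G)\ge1-\exp(-a(K'-K_0)).\tag{21}$$
Let $S$ be as in Lemma 3. Let $S'$ be the earlier of $S$ and the first time that $|\Phi-u_j|>m/2$. Before $S'$, the conditional mean of $Z$ is $e^\top R\Phi\ge m/2$. By Lemma 1a), $w(S')<K_0$ has probability at most $\exp(-a(K'-K_0))$.

Suppose that (18) holds and $S<N(\sigma)$. Then $|\gamma(S)|<K_0\mu_0$, and so $T(S)=\tau_j+o(1)$. It follows that $\Phi=u_j+o(1)$ throughout $[t_0,S]$. Hence $S'=S$ and $w(S')<K_0$. If instead (18) holds and $S=N(\sigma)$, then $G$ holds far enough along the sequence. This proves (21).

*Step 3: Divergence.* We claim that, for data at the pole with $0<|w(t_0)|\le\kappa\le\min(2^{-12},|u_j|/2)$,
$$\liminf\mathbb P(\mathrm{Div}(\sigma))\ge1-8A/\log(1/\kappa).\tag{22}$$
Here $A$ is the bound in (R3) on a ball about $u_j$ of radius at most $\min(1,|u_j|/2)$.

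Apply Lemma 1b), stopping when $\Phi$ leaves this ball. On the event (12), we have $|\rho(t_0+s)|\le2\kappa_s^{1/2}$. The total displacement of $\Phi$ up to the exit time is therefore at most $2b\mu_0\sum_s\kappa_s^{1/2}=o(1)$. Thus $\Phi$ never leaves the ball, and for all $t\ge t_0$,
$$|\Psi(t)|=\frac{|\Phi(t)|}{\mu(t)|w(t)|}\ge\frac1{\mu_0}.$$

Put $\ell_s=-\log|w(t_0+s)|$. On the same event, $\ell_s\ge(4/3)^s\log(1/\kappa)$, and (4) and (12) give
$$|\ell_{s+1}-2\ell_s|\le C+\log^-|Z(t_0+s)| .$$
By Markov's inequality and the Borel–Cantelli lemma, the last term is eventually at most $s^2$, almost surely on this event. Hence $\ell_{s+1}/\ell_s\to2$. Since $\mu(t)/\mu(t+1)\le2$, we have $\log|\Psi(t_0+s)|=\ell_s+O(s)$ as $s\to\infty$. This proves (22).

*Step 4: Passage.* Consider data at the pole with $w(t_0)\in I_K$. Passing to a subsequence, assume that $w(t_0)\to w_*\in I_K$. Use the same i.i.d. samples after $t_0$ for all members of the sequence. Drive (6) from $w_*$ with the corresponding values of $Y^{(j)}$.

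Suppose that this chain survives $s$ steps. At each of these steps $\rho$ has a finite limit, so induction in (3) and (4) gives
$$w(t_0+s)\to W_s,\qquad\Phi(t_0+s)\to u_j,\qquad T(t_0+s)\to\tau_j .$$
Applying (21) and (22) at time $t_0+s$, we obtain
$$\liminf\mathbb P(G)\ge\mathbb P_{w_*}(W_s>K')\big[1-\exp(-a(K'-K_0))\big],$$
$$\liminf\mathbb P(\mathrm{Div}(\sigma))\ge\mathbb P_{w_*}(|W_s|<\kappa)\big[1-8A/\log(1/\kappa)\big].$$
Let $s\to\infty$, and then let $K'\to\infty$ and $\kappa\to0$. The two lower limits are at least $h(w_*)$ and $q(w_*)$, respectively.

By Step 1, the lower limits in the lemma are therefore at least $\inf_{I_K}h$ and $\inf_{I_K}q$. By Lemma 2, these tend to $\theta_j$ and $1-\theta_j$ as $K\to\infty$. □

*Proof of Theorem 2:* Part 1) follows from Lemma 2.

For part 2), first suppose that there is no pole below $\sigma$. Apply Lemma 3 with $t_0=0$. On the event (18), $\gamma$ stays bounded away from zero, so $S=N(\sigma)$. This proves the assertion in that case.

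Otherwise, let $\tau_1,\dots,\tau_l$ be the poles below $\sigma$, and choose
$$0=\sigma_0<\tau_1<\sigma_1<\dots<\tau_l<\sigma_l=\sigma .$$
Fix $\beta>0$. Choose a radius $\zeta_l<|g(\sigma)|/2$ such that $|\Phi-\hat\Phi(\sigma)|\le\zeta_l$ implies $|\Psi-\hat\Psi(\sigma)|\le\zeta$. Using Lemma 4 and the observation preceding it, choose radii $\zeta_{j-1}<|g(\sigma_{j-1})|/2$ for $j=l,\dots,1$ as follows. For small $\varepsilon(\mu)$, any state within $\zeta_{j-1}$ of $\hat\Phi(\sigma_{j-1})$ at time $N(\sigma_{j-1})$ leads to

- a state within $\zeta_j$ of $\hat\Phi(\sigma_j)$ at time $N(\sigma_j)$, with probability at least $\theta_j-\beta$;
- the event $\mathrm{Div}(\sigma_j)\subset\mathrm{Div}(\sigma)$, with probability at least $1-\theta_j-\beta$.

These outcomes are disjoint for small $\mu_0$. Apply the Markov property and let $\beta\to0$. The two probabilities in part 2) have lower limits at least
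$$\prod_{j\le l}\theta_j\qquad\text{and}\qquad\sum_{j\le l}(1-\theta_j)\prod_{i<j}\theta_i=1-\prod_{j\le l}\theta_j .$$
The two events are disjoint for small $\mu_0$, and the bounds sum to one. Both bounds are therefore limits.

For part 3), we follow the standard argument of [8], [9]. Let $r_0=|c_{n+1}|/4$. For $r\le2r_0$, define
$$B_r=\Big\{-\frac{\nu_{n+1}+v}{c_{n+1}+e^\top v}:\ v\perp\nu_{n+1},\ |v|\le r\Big\}.$$
These are compact neighborhoods of $\Psi^*$ in the constraint plane, and they shrink to $\Psi^*$ as $r\to0$. By (8), the flow of (2) sends $v$ to $\exp(-(R-\lambda_{n+1}I)\tau)v$. It thus maps $B_r$ into $B_{r\exp(-\delta\tau)}$, where $\delta=\lambda_n-\lambda_{n+1}$. Fix $\chi\in(\exp(-\delta),1)$. Choose $\sigma$ beyond all poles so that $\hat\Psi(\sigma)$ is interior to $B_{r_0}$.

Divide the remaining time into blocks by setting $t_0=N(\sigma)$ and $t_{i+1}=\min\{t:T(t)-T(t_i)\ge1\}$. For $r\le r_0$, call a block *$r$-bad* if it starts in $B_r$ but either leaves $B_{2r}$ or ends outside $B_{\chi r}$.

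On $B_{2r_0}$, the drift in (2) is Lipschitz, and the martingale increments of (1) are bounded by $C\mu(t)$. Within block $i$, we have $\sum\mu(t)^2\le2\mu(t_i)$. Up to the exit from $B_{2r_0}$, Gronwall's inequality bounds the distance from the flow started at $\Psi(t_i)$ by $C(\mu(t_i)+M_i)$, where $M_i$ is the largest norm of the martingale partial sums. The maximal Azuma inequality then gives
$$\mathbb P(\text{block }i\text{ is }r\text{-bad})\le C_r\exp\Big(-\frac1{C_r\mu(t_i)}\Big)\le C_r'\,\mu(t_i)^{p-1}.$$
Monotonicity of $\mu$ gives
$$\sum_i\mu(t_i)^{p-1}\le\mu_0^{p-1}+\sum_t\mu(t)^p\to0 .$$

With probability tending to one, no block is $r_0$-bad. By the Borel–Cantelli lemma, for each integer $s\ge0$ there are almost surely only finitely many $\chi^sr_0$-bad blocks. On these events, a trajectory with $\Psi(t_0)\in B_{r_0}$ starts every block in $B_{r_0}$. By induction on $s$, it starts all sufficiently late blocks in $B_{\chi^sr_0}$ and eventually stays in $B_{2\chi^sr_0}$. It therefore converges to $\Psi^*$.

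Together with part 2), this gives $\liminf\mathbb P(\Psi(t)\to\Psi^*)\ge\Theta$ and $\liminf\mathbb P(\mathrm{Div})\ge1-\Theta$. The events are disjoint, so (11) follows. The last sentence of the theorem follows from part 1) and (9). □

## IV. EXAMPLES

We first check regularity for continuous data and for independent sampling from a finite training set.

**Proposition 1:** Under the standing assumptions, Lebesgue almost every state in the constraint plane is regular in each of the following cases.

a) The vector $\xi$ has a bounded density. In this case (R2) and (R3) hold at every simple pole.

b) The vector $\xi$ takes finitely many values $[x_i^\top,d_i]^\top$, all with $d_ix_i\ne0$, and $x_1,x_2$ are linearly independent.

*Proof:* Let $V$ be a proper subspace of $H=\{u:e^\top u=0\}$. The cone $\{\exp(R\tau)u:\tau>0,\ u\in V\}$ is a smooth image of a manifold of dimension at most $n$, so it is null in $\mathbb R^{n+1}$. Being a cone, it also meets the constraint plane in a null set. Thus, for almost every initial state, no $u_j$ lies in $V$. The same holds for countably many such subspaces.

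Condition (R1) fails only if $e^\top Ru_j=0$. This equation defines a proper subspace of $H$ unless $e$ is an eigenvector of $R$, in which case $g$ has no zeros. The set $\{\alpha_{n+1}=0\}$ is also null.

In case a), the variables $\xi^\top v$ with $|v|=1$ have uniformly bounded densities. Since $\log^-|d\,\xi^\top u|\le\log^-|d|+\log^-|\xi^\top u|$, (R3) follows. Also, $Y^{(j)}$ is a nonconstant polynomial in $\xi$ and so has no atoms. This gives (R2).

In case b), write $u_j=[v^\top,0]^\top$. Condition (R3) holds unless $x_i^\top v=0$ for some $i$. Condition (R2) holds unless $(k_1d_1x_1-k_2d_2x_2)^\top v=0$ for some integers $k_1,k_2$, not both zero. These equations define countably many proper subspaces of $H$. □

**Corollary 1:** In case a), suppose also that the support of $\xi$ contains a neighborhood of the origin. Then $0<\Theta<1$ for almost every initial state outside $\mathcal D$. This includes almost every state satisfying the divergence condition of Theorem 1.

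*Proof:* We have $Y^{(j)}=\pm d\,x^\top v$ with $v\ne0$, which takes both signs near the origin. Apply Theorem 2. □

For illustration, let $n=2$, and let $\xi$ be uniform on a centered solid ellipsoid with $\lambda_1-\lambda_2=\lambda_2-\lambda_3=\delta$ and all $c_i\ne0$. The poles correspond to the roots $s=\exp(-\delta\tau)\in(0,1)$ of $\alpha_1s^2+\alpha_2s+\alpha_3$. The following three states are regular.

| $(\alpha_1,\alpha_2,\alpha_3)$ | Roots | Theorem 1, for (2) | Limiting convergence probability of (1) |
|---|---|---|---|
| $(2,-2,1)$ | none | no conclusion | $1$ |
| $(0,2,-1)$ | $1/2$ | divergence | $\theta_1\in(0,1)$ |
| $(3,-5/2,1/2)$ | $1/2,\ 1/3$ | no conclusion | $\theta_1\theta_2\in(0,1)$ |

By contrast, take $n=1$ and $d=ax$, where $a\ne0$ and $x$ is bounded with a bounded density. At a pole, $Y^{(1)}$ is a positive multiple of $x^2$, so $\Theta=0$. This agrees with the noise-free example in [3].

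## V. DISCUSSIONS

The factors $\theta_j$ do not depend on the learning rate schedule. A smaller rate moves the decisive steps out to larger weights, of norm comparable to $1/\mu$, but those steps still follow the chain (6). The differential equation determines the times and directions of the passages through infinity. The distribution of the data determines the chance of surviving each one.

The initialization $\Psi(0)=-e$ recommended in [3] gives $\alpha_i=c_i^2$, and hence $\Theta=1$. At regular states outside $\mathcal D$ we have $\Theta<1$. Thus reducing the learning rate cannot replace a safeguard such as the re-initialization proposed in [3].

We have not treated multiple zeros of $g$, other nonregular states, or unbounded or dependent data. The transmission probability is specified by the scalar chain (6), and we do not have a closed form for it when it is positive.

## VI. CONCLUSIONS

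For bounded i.i.d. data and regular initial states, we have found the small-rate limits of the probabilities of convergence and divergence of the constrained anti-Hebbian rule. The rule follows the continued solution of its differential equation and survives the $j$th pole with limiting probability $\theta_j$. For the decreasing rates of Theorem 2, it converges to the TLS solution with limiting probability $\prod_j\theta_j$, and it grows doubly exponentially with the complementary limiting probability. Under the hypotheses of Corollary 1, both probabilities are positive at almost every state from which the differential equation diverges.
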